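# Minimum Control Signaling for Queue-Aware Multi-user MIMO Systems with Many Poisson Users: A Log-Star Buffer Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-user MIMO downlink with limited feedback, a mobile can be scheduled only when it reports its channel, but only the base station knows which mobiles have data. Queue-aware feedback filtering closes this gap with a control broadcast. This paper determines how much must be broadcast. We let $K\to\infty$ users share Poisson traffic of fixed, feasible total rate $\lambda$ over i.i.d. fading. On average $S$ users report per slot, where $S$ exceeds a constant and is at most $K^{o(1)}$.

For a fixed buffer size $B\ge2$ and $S=o(\log^{(B-1)}K)$, the least average broadcast rate that gives overflow probability $K^{-1+o(1)}$ is
$$\lambda\log^{(B)}K-\lambda\log(S/\lambda)+O(1/S)+o(1)$$
nats per slot, where $\log^{(B)}$ is the $B$-fold iterated logarithm. For a rate $R$ bounded away from zero and one update every $K^{\alpha+o(1)}$ slots, $\alpha<1$, the least buffer that gives overflow probability $K^{-\delta}$, $\delta>0$, is
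$$\frac{1+\delta}{1-\alpha}+[\log^*K-\log^*(R+S)]^++O(1).$$
The lower bounds hold for all causal protocols, even with unlimited private replies to the reporting mobiles. They are attained by a multi-level feedback filter that uses common randomness and one-bit replies.

## I. Introduction

A multi-antenna base station (BS) can serve several mobiles at once if it has their channel state information (CSI). Random beamforming reduces the report of each mobile to a beam index and an SINR [2]. When the number of users $K$ is large, even these short reports can be collected from only a few of them. Under bursty traffic, those few should be the users with waiting packets. However, the queue state information (QSI) is held by the BS, while the decision to report is taken by the mobile.

Chen and Lau [1] addressed this with a two-timescale design for multi-user MIMO (MU-MIMO) systems. Every $T$ slots the BS announces which users should feed back, and in every slot it schedules among them. They derived an overflow decay rate of order $\log K$, far above that of CSI-only scheduling, and used $T$ to trade performance against control signaling. Their work leaves open how much signaling is needed. Naming a single user takes $\log K$ nats, so the question matters most in the large systems where the gain is greatest.

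Two lines of research are close to this question. The first studies overflow exponents for a fixed number of queues. Optimal schedulers are known under full CSI [3] and under CSI from disjoint subsets of users [4], with no charge for announcing the subset. Jagannathan, Modiano and Zheng [5], [6] studied the rate of queue length information. In particular, [6] shows that arbitrarily infrequent updates preserve the exponent of longest-queue-first scheduling. The large-buffer limit therefore does not reveal the cost of addressing many users.

The second line studies the information needed to describe arrivals. It starts from Gallager's protocol information [7] and includes the rate–distortion functions of Poisson processes [8], [9]. Recent work on massive access gives one-shot bounds for scheduling messages [10] and for acknowledgments with false positives [11]. These results do not treat a buffer constraint, under which the BS can postpone signaling until a queue has grown. Two challenges arise from this freedom.

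- **Challenges in Signaling Design:** A coarse message triggers reports from idle users, and a late message lets queues grow. The precision spent at one queue length determines how many users reach the next, so all queue lengths must be treated jointly.
- **Challenges in the Converse Analysis:** A protocol can use memory, timing and private replies. The mobiles then hold different side information, and one broadcast bit might help many of them at once. A lower bound must account for this in a closed loop of coupled queues.

In this paper, we give matching bounds for symmetric Poisson traffic as $K\to\infty$, under Assumptions 1–3 below. Theorem 3 gives the minimum signaling rate for a given buffer, and shows that each further packet of buffer applies one more logarithm to it. Theorem 4 gives the minimum buffer, up to an additive constant, in terms of the signaling rate, the feedback amount and the update period. In particular, with constant feedback, any constant positive signaling rate permits a buffer of $\log^*K+O(1)$ packets. No protocol does better, and without a broadcast the buffer must be $\Omega(\log K/\log\log K)$.

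Several tools are borrowed. The encoder uses exact channel simulation [14], [15]. The converse starts from the gambling interpretation of side information [13]. The idea of spending more bits on each of fewer survivors also gives the $k\log^{(r)}k$ cost of $r$-round sparse set disjointness [12]. The main new ingredient is an information inequality that charges every queue level separately (Theorem 2).

Section II defines the model. Section III constructs the feedback filter, and Section IV shows that it is optimal. Section V concludes, and the appendices contain the proofs.

*Notation:* Logarithms are natural, $\log^+x=\max\{\log x,0\}$, and $h$ is the binary entropy. The number $\log^*x$ is the least number of logarithms that bring $x$ to a value at most $1$.

## II. System Model

### A. Bursty Data Source and Queue Model

The BS keeps one queue of fixed-length packets for each of $K$ users.

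**Assumption 1 (Source model).** The arrivals $A_k(t)$ are independent over users $k$ and slots $t\ge1$, and are Poisson with mean $\lambda/K$.

The queues start empty and evolve as
$$Q_k(t+1)=[Q_k(t)-D_k(t)]^++A_k(t).$$
Let $\chi_k(t)\in\{0,1\}$ indicate that user $k$ reports in slot $t$. As in [1], only a reporting user can be served:
$$\chi_k(t)=0\ \Longrightarrow\ D_k(t)=0. \tag{1}$$

### B. MU-MIMO System Model

The channels are independent of the arrivals. Our lower bounds use nothing else about the physical layer except (1). The upper bounds require a load that can be carried.

**Assumption 2 (Feasible load).** The channels are i.i.d. over slots. There are an integer $m$ and a number $p>\lambda/m$ with the following property. Given any set of at most $m$ reporting users, the BS can use their reports to deliver one packet to each with probability at least $p$, and it knows which deliveries succeed.

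Random beamforming with $M$ antennas over Rayleigh fading satisfies this for every $\lambda<M$, every packet length and every power $P$. The SINR of a beam at one receive antenna has distribution function $\Phi(x)=1-e^{-x/P}/(1+x)^{M-1}$, and it exceeds $1$ on at most one beam [2]. Let $\zeta>1$ be an SINR that carries one packet per slot, and give each beam to the best candidate. Each candidate then succeeds with probability at least $p=M(1-\Phi(\zeta)^m)/m$, and $mp\to M$ as $m\to\infty$.

### C. Two-timescale Policies with Limited Signaling

Let $U$ collect all channels, beams and random seeds. It is independent of the arrivals. A policy with update period $T$ acts as follows.

- **Stage I: Feedback filtering.** In slots $1,T+1,2T+1,\dots$ the BS broadcasts a discrete message $Z(t)$, which is a function of $U$ and the arrivals before slot $t$. In the other slots $Z(t)$ is void.
- **Stage II: Reporting and scheduling.** User $k$ chooses $\chi_k(t)$ as a function of $U$, of $Z(1),\dots,Z(t)$, and of the replies it received before slot $t$. The BS transmits subject to (1). It also sends each reporting user a private reply, which is an arbitrary function of $U$ and the arrivals before slot $t$.

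Replies are free and include whatever a user learns by being served. Everything that a silent user hears about the traffic counts as broadcast. The class contains the scheme of [1], threshold-based feedback, polling and event-triggered updates.

Giving all parties access to $U$ only strengthens the lower bounds. Our algorithm uses just common randomness, local current CSI and one-bit replies.

### D. Signaling Cost and Performance Metrics

**Definition 1 (Resource constraints).** An $(R,S,T)$-policy has update period $T$ and satisfies
$$\limsup_{n\to\infty}\frac1nH\big(Z(1),\dots,Z(n)\mid U\big)\le R,\qquad \limsup_{n\to\infty}\frac1n\sum_{t\le n}\sum_k\mathbb E\chi_k(t)\le S.$$

The entropy is a lower bound on the mean length, in nats, of any prefix code for the messages. Our upper bounds hold for the actual code length.

**Definition 2 (Overflow probability and average delay).**
$$\mathcal P(B)=\limsup_{n\to\infty}\frac1n\sum_{t\le n}\Pr\big(\max_kQ_k(t)>B\big),\qquad \bar d=\limsup_{n\to\infty}\frac1{\lambda n}\sum_{t\le n}\sum_k\mathbb EQ_k(t).$$

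**Assumption 3 (Many-user regime).** $K\to\infty$ with $\lambda,m,p$ fixed. The update period is $T=K^{\alpha+o(1)}$ with $0\le\alpha<1$. The feedback budget satisfies $S_0+\lambda\le S\le K^{o(1)}$, where $S_0=S_0(\lambda,m,p)$ is the constant of Lemma 2.

Constant $T$ and $S$ are allowed. We write $\beta=1-\alpha$.

## III. The Multi-Level Feedback Filtering Algorithm

In this section, we construct a policy that calls a user with a probability that rises steeply with its backlog. Idle users are also called at a base rate. These extra reports use feedback, but they make the set of called users cheaper to describe.

### A. Encoding the Feedback List

**Lemma 1 (Exact channel simulation [15, Theorem 1 and Section III]).** Let $(\mathbf X,\mathbf Y)$ have mutual information $I<\infty$ bits. With common randomness independent of $\mathbf X$, an encoder that observes $\mathbf X$ can generate $\mathbf Y$ with exactly the prescribed conditional law. It can convey $\mathbf Y$ by a prefix code of mean length at most $I+\log_2(I+1)+5$ bits.

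Divide time into frames of $T_f=T\lceil\log K\rceil^2$ slots, and put
$$a=\lambda T_f/K=K^{-\beta+o(1)},\qquad \sigma=(S-S_0)/\lambda\ge1.$$
The design parameters are an integer $1\le j\le\log K$ and numbers
$$\sigma=u_0\le u_1\le\dots\le u_j\le 1/a,\qquad u_b=1/a\quad(b>j).$$
A user with $b$ pending packets will be called with probability $w_b=au_b$.

### B. The Algorithm

Split the users into $m$ groups of size at most $\lceil K/m\rceil$. The BS keeps one first-in-first-out *service line* per group. A packet is *pending* until it is released into its line.

**Algorithm 1 (Multi-level feedback filtering).**

1. At the start of frame $r$, let $X_k(r)$ be the number of pending packets of user $k$.
2. Using Lemma 1 with fresh common randomness, the BS generates and broadcasts conditionally independent bits $Y_k(r)\sim\mathrm{Bernoulli}(w_{X_k(r)})$.
3. If $Y_k(r)=1$, user $k$ reports in a uniformly random slot of the frame. Those $X_k(r)$ packets are released in that slot.
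4. A user keeps reporting while it has a packet in a line. A one-bit reply tells it whether to continue.
5. In each slot the BS attempts the head packet of every nonempty line. By withholding transmissions at random, it makes each success probability exactly $p$.

The head packets belong to distinct users, so Assumption 2 applies in Step 5. The pending counts satisfy
$$X_k(r+1)=X_k(r)\big(1-Y_k(r)\big)+\text{(arrivals to user $k$ in frame $r$)}. \tag{2}$$
Since $X_k(1-Y_k)\le j$, this chain has a stationary law with all exponential moments finite. We start the $K$ chains independently from that law by adding dummy packets, which are handled like real ones. The processes $(X_k,Y_k)$ are then stationary and independent across users.

### C. Performance of the Algorithm

**Lemma 2 (Property of the service lines).** Under Assumptions 1 and 2, there are constants $S_0,C_0,c_0>0$, depending only on $\lambda,m,p$, such that the following hold for all large $K$ and all parameter choices with $u_0\ge1$.

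1. In every slot, the lines hold at most $S_0$ packets on average.
2. For every $r$, with probability at least $1-C_0e^{-c_0T_f}$, all packets released before frame $r$ are delivered by the end of frame $r$.

*Proof:* See Appendix A.

**Theorem 1 (Performance of Algorithm 1).** Under Assumptions 1–3 and for large $K$, Algorithm 1 is an $(R,S,T)$-policy with
$$\frac R\lambda\le\log\frac{u_1}{\sigma}-(1-au_1)\Big(1-\frac{\sigma}{u_1}\Big)+\sum_{b=1}^{j}\frac{\log(u_{b+1}/\sigma)}{b\,u_b}+o(1), \tag{3}$$
where $o(1)$ is uniform in the parameters. For every integer $i\ge0$,
$$\mathcal P(j+i-1)\le K(3a)^i\Big(\frac1{u_j}+3a\Big)+C_0e^{-c_0T_f}. \tag{4}$$
The average delay satisfies
$$\bar d\le\frac{K}{\lambda u_1}+T_f+\frac{S_0}{\lambda}. \tag{5}$$

*Proof:* See Appendix B.

**Remark 1 (Interpretation of the rate).** About a fraction $1/u_b$ of the packets find $b$ others pending. Calling their users costs about $\log u_{b+1}$ nats each. Hence $u_{b+1}$ can be nearly exponential in $u_b$ at almost no cost.

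## IV. Overflow Analysis for the Worst Case User

In this section, we bound the performance of every policy and compare the bounds with Theorem 1.

### A. An Information Inequality for Arbitrary Policies

Fix a horizon $n$. For each user, cut $\{1,\dots,n\}$ into *cycles*, starting a new cycle at each of its reports. Put
$$\hat A_k(t)=\mathbf 1\{A_k(t)\ge1\},\qquad \nu=1-e^{-\lambda/K},\qquad \Lambda=K\nu=\lambda-O(1/K).$$

An observer who is given all broadcasts in advance always knows when each user will next report. If reports closely follow arrivals, this observer can bet on the arrivals at a profit. The entropy of the broadcasts limits that profit.

**Lemma 3 (Value of the broadcast).** Let $V$ be a discrete random variable that includes $Z(1),\dots,Z(n)$. Let $\mathcal F_t$ be generated by $U$, $V$ and the arrivals before slot $t$.

1. The cycle of user $k$ that contains $t$ is $\mathcal F_t$-measurable.
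2. If each $y_k(t)$ is $\mathcal F_t$-measurable with values in a finite subset of $(0,\infty)$, then
$$\mathbb E\sum_{t\le n}\sum_k\Big[\hat A_k(t)\log y_k(t)-\nu\big(y_k(t)-1\big)\Big]\le H(V\mid U). \tag{6}$$
The same holds with $(A_k(t),\lambda/K)$ in place of $(\hat A_k(t),\nu)$.

*Proof:* See Appendix C.

A policy may perform badly during a small fraction of the time, so we allow some slots to be ignored. A *marking* is a sequence $G(t)\in\{0,1\}$ in which $G(t)$ is a function of $U$ and the arrivals before slot $t$. Let $N_k(t)$ count the slots $s<t$ in the cycle of $t$ with $G(s)\hat A_k(s)=1$. By (1), $Q_k(t)\ge N_k(t)$.

Along a sequence of horizons on which all the limits exist, define
$$f_b=\lim\frac1{nK}\sum_{t\le n}\sum_k\Pr\big(G(t)=1,\ N_k(t)\ge b\big),\qquad \pi_b=f_b-f_{b+1},\qquad F_b=f_b+\nu.$$
Thus $f_0$ is the fraction of marked slots.

**Theorem 2 (Signaling cost of the queue levels).** Under Assumption 1, for every $K$, every $(R,S,T)$-policy with $S>0$ and every marking,
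$$R':=\frac{R+h(f_0)}{\Lambda}\ \ge\ \sum_{b\ge1}\pi_{b-1}\log^+\frac{\pi_{b-1}^2}{e\,s_bF_b}, \tag{7}$$
where $s_1=S/\Lambda$ and $s_b=1$ for $b\ge2$. Consequently, whenever $F_b<1$,
$$F_{b-1}\le\frac{1+7\sqrt{s_b}+2R'}{\log(1/F_b)}. \tag{8}$$

*Proof:* See Appendix D.

Next we relate the overflow probability to the $f_b$. For an integer buffer size $B$ and an exponent $\delta\ge0$, define
$$i=\Big\lceil\frac{1+\delta}{\beta}\Big\rceil-1,\qquad \gamma=1+\delta-i\beta\in(0,\beta],\qquad j=B+1-i. \tag{9}$$
Here $i$ is the size of a burst that arrives between two updates too often to be ignored. Users must therefore be called by the time they hold $j$ packets.

**Lemma 4 (Effect of the update period).** Under Assumptions 1 and 3, suppose that $\mathcal P(B)\le\min\{1/2,K^{-\delta+o(1)}\}$, where $B$ may depend on $K$. Then $j\ge1$ for large $K$, and there is a marking with
$$1-f_0\le(1+o(1))\mathcal P(B),\qquad F_j\le K^{-\gamma+o(1)}.$$

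*Proof:* See Appendix E.

### B. Minimum Signaling Rate for a Given Buffer

We say that a sequence of policies *attains* $(B,\delta)$ if $\mathcal P(B)\le K^{-\delta+o(1)}$.

**Theorem 3 (Minimum signaling rate).** Suppose Assumptions 1–3 hold. Fix $B$ and $\delta>0$, and define $j$ and $\gamma$ by (9).

1. If $j\le0$, no sequence of policies attains $(B,\delta)$, at any signaling rate.
2. If $j=1$, the rate $R=(\lambda\gamma+o(1))\log K$ is necessary and sufficient.
3. If $j\ge2$, every sequence that attains $(B,\delta)$ has
$$R\ge\lambda\log^{(j)}(K^\gamma)-\lambda\log\frac S\lambda-o(1). \tag{10}$$
If also $S=o(\log^{(j-1)}K)$, then Algorithm 1 attains $(B,\delta)$ with
$$R\le\lambda\log^{(j)}(K^\gamma)-\lambda\log\frac{S-S_0}\lambda+o(1). \tag{11}$$

*Proof:* See Appendix F.

The gap between (10) and (11) is $O(1/S)+o(1)$. The additive constant is therefore exact whenever $S\to\infty$ within the stated range.

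For example, take $T=K^{o(1)}$ and $\delta=1$, so that $j=B$ and $\gamma=1$. With constant $S$, buffers of one, two and three packets need about $\lambda\log K$, $\lambda\log\log K$ and $\lambda\log\log\log K$ nats per slot.

### C. Minimum Buffer for a Given Signaling Rate

Let $B^*$ be the least integer $B$ for which some $(R,S,T)$-policy has $\mathcal P(B)\le\varepsilon$.

**Theorem 4 (Minimum buffer size).** Suppose Assumptions 1–3 hold. Let $R=R(K)\ge R_0>0$, and let $\varepsilon=K^{-\delta+o(1)}\le1/2$ with $\delta\ge0$ fixed. There is a constant $C$, depending only on $\lambda,m,p,R_0$, such that for all large $K$,
$$\Big|B^*-\frac{1+\delta}{1-\alpha}-\big[\log^*K-\log^*(R+S)\big]^+\Big|\le C. \tag{12}$$

*Proof:* See Appendix G.

Since $C$ does not depend on $\alpha$ or $\delta$, formula (12) separates the roles of the three resources.

- *Impact of the signaling rate:* A limit on $R$ costs an additive number of buffer places, at most $\log^*K+O(1)$. This number does not grow with the reliability exponent $\delta$.
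- *Impact of the update period:* Beyond that offset, the achievable exponent $\delta$ grows with the buffer at slope $1-\alpha$. This corresponds to a decay of $\log(K/T)$ per packet, the counterpart of the $\log K$ decay rate in [1]. The order of limits differs, since [1] lets $B\to\infty$ first.
- *Impact of the feedback amount:* By (10) and (11), doubling a large $S$ saves about one bit of signaling per packet.

**Remark 2 (Gain over policies without a broadcast).** If nothing is broadcast and $S$ is constant, then $\mathcal P(B)\to1$ for $B\le\log K/(4\log\log K)$. The proof is at the end of Appendix E.

### D. Minimum Signaling Rate for a Given Average Delay

The same tools give the cost of a delay target. The result is a version of the bounds in [7]–[9] that includes a feedback budget and private replies.

**Theorem 5 (Average delay).** Under Assumption 1, for every $K$, every $(R,S,T)$-policy with $S>0$ and $\bar d\le d$ satisfies
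$$R\ge\lambda\log\frac{K}{eSd}.$$
If Assumptions 1–3 hold, $T\log^2K=o(d)$ and $d=o(K/S)$, then Algorithm 1 achieves $\bar d\le d$ with
$$R\le\lambda\log\frac{K}{e(S-S_0)d}+o(1).$$

*Proof:* See Appendix H.

**Remark 3 (Short queues versus short delays).** With constant $R$ and $S$, the longest queue can be held to $\log^*K+O(1)$, but the average delay must be $\Omega(K)$. In a large system, a short queue is far cheaper to signal for than a short delay.

## V. Conclusions

We determined the control signaling that queue-aware feedback requires in a MU-MIMO downlink with many Poisson users. The minimum rate is an iterated logarithm of $K$, with one more iteration for each packet of buffer. At a fixed rate, the minimum buffer follows the log-star formula (12). A multi-level filter attains both limits, and an information inequality shows that no causal protocol improves on them.

The matching results are asymptotic in $K$, and the constraints on signaling and feedback are time averages. The encoder is a random code whose complexity we have not addressed. For bounded $S$, the $O(1/S)$ gap in Theorem 3 remains open.

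## Appendix A: Proof of Lemma 2

Drop the user index and let $z=3/2$. Stationarity in (2) gives
$$\mathbb E[XY]=a,\qquad \mathbb E\big[Y(z^X-1)\big]=(1-e^{-a/2})\,\mathbb Ez^X\le\tfrac a2\,\mathbb Ez^X .$$
Every $w_b$ is at least $a$, so $\mathbb E[Y(z^X-1)]\ge a(\mathbb Ez^X-1)$. Hence $\mathbb Ez^X\le2$. Since $z^X\le3(z^X-1)$ for $X\ge1$, we also get
$$\mathbb E[Yz^X;\,X\ge1]\le3a. \tag{13}$$

Let $J$ be the number of packets that one user releases in a given interval of $\ell$ slots. Put $x=\lambda\ell/K$. The release slot is uniform in its frame, so $\mathbb EJ=x$. We claim that for each $\eta>0$ there is $\theta_0(\eta)>0$ such that
$$\mathbb Ee^{\theta J}\le e^{(1+\eta)\theta x}\qquad(0\le\theta\le\theta_0,\ \ell\ge1). \tag{14}$$

Suppose that frame $r$ meets the interval and that nothing is released in the interval before frame $r$. Then $J\le X(r)+A'$, where $A'$ counts the arrivals from the start of frame $r$ to the end of the interval. The variable $A'$ is Poisson with mean at most $x+1$. It is independent of $X(r)$, $Y(r)$ and the release slot in frame $r$.

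*Long intervals.* Take $r$ to be the first frame that meets the interval. For $\theta\le\log z$, Jensen's inequality gives $\mathbb Ee^{\theta X}\le2^{\theta/\log z}\le e^{2\theta}$. Hence
$$\mathbb Ee^{\theta J}\le\exp\big(2\theta+(x+1)(e^\theta-1)\big).$$
This proves (14) when $x\ge x_0:=1+6/\eta$ and $e^\theta-1\le(1+\eta/2)\theta$.

*Short intervals.* For $x\le x_0$, sum over the slot of the first nonempty release and use (13):
$$\mathbb E[z^J;\,J\ge1]\le\frac{\ell}{T_f}\,3a\,e^{(x_0+1)/2}=3x\,e^{(x_0+1)/2}.$$
For $\theta\le\frac12\log z$ we have $e^{\theta J}\le1+\theta J+C\theta^2z^J\mathbf 1\{J\ge1\}$ with an absolute constant $C$. Taking expectations proves (14) for small $\theta$.

Now fix a line. Let $\xi(t)$ indicate success in slot $t$, using an independent coin when the line is empty. The $\xi(t)$ are i.i.d. Bernoulli$(p)$ and independent of the releases. The content of the line in slot $t$, after releases and before service, is
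$$W(t)=\max_{1\le s\le t}\Big(\text{releases in }[s,t]-\sum_{s\le s'<t}\xi(s')\Big).$$

Choose $\lambda/m<p'<p''<p$. By (14) and the independence of the users, there is a constant $\theta>0$ with two properties for large $K$. The releases of a group in $\ell$ slots have moment generating function at most $e^{\theta p'\ell}$ at $\theta$, and $\mathbb Ee^{-\theta\xi(t)}\le e^{-\theta p''}$. Therefore
$$\mathbb Ee^{\theta W(t)}\le\sum_{\ell\ge1}e^{\theta p'\ell-\theta p''(\ell-1)}=:C_1<\infty .$$
Part 1 follows with $S_0=mC_1/\theta$.

Let $t$ be the first slot of frame $r$. A packet released earlier can survive that frame only if its line has fewer than $W(t)$ successes in the frame. By Markov's inequality this has probability at most $C_1e^{-\theta p''T_f}$. A union bound over the $m$ lines gives part 2. ∎

## Appendix B: Proof of Theorem 1

*Feedback.* A reporting user either has a packet in a line or was called with $X=0$. The mean number of reports per slot is thus at most $S_0+Kw_0/T_f=S_0+\lambda\sigma=S$.

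*Level probabilities.* Put $\omega_b=\Pr(X\ge b,Y=1)$. From $\mathbb E[XY]=a$ and the monotonicity of $w_b$, for $b\ge1$,
$$\omega_b\le\frac ab,\qquad \Pr(X\ge b)\le\frac{\omega_b}{w_b}\le\frac1{b\,u_b},\qquad \mathbb EX\le\frac1{u_1}. \tag{15}$$
For $b\ge1$, stationarity in (2) gives
$$\Pr(X\ge b+1)\le\Pr(X\ge b+1,Y=0)+a\Pr(X\ge b)+a^2 .$$
It follows that
$$\frac{\omega_{b+1}}a\le\frac1{b\,u_b}+a. \tag{16}$$

*Signaling rate.* Let $\mathrm{kl}$ denote the binary relative entropy. Comparison with the product Bernoulli$(w_0)$ law gives
$$I(\mathbf X;\mathbf Y)\le K\,\mathbb E\,\mathrm{kl}(w_X\|w_0).$$
The mutual information is at most $K$ bits, so the overhead in Lemma 1 is $O(\log K)=o(T_f)$. Hence
$$R/\lambda\le a^{-1}\,\mathbb E\,\mathrm{kl}(w_X\|w_0)+o(1).$$

For $w\ge w_0$, the inequality $\log x\le x-1$ gives
$$0\le\mathrm{kl}(w\|w_0)\le w\log(w/w_0)-(1-w)(w-w_0).$$
Since $\Pr(X=1)w_1\le a$, level $1$ contributes at most the first two terms of (3). A level $2\le b\le j$ contributes at most $(\omega_b/a)\log(u_b/\sigma)$. All higher levels together contribute at most $(\omega_{j+1}/a)\log(u_{j+1}/\sigma)$. Now apply (16). Its extra terms total at most $ja\log(1/a)=o(1)$, which proves (3).

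*Overflow.* Let $t$ lie in frame $r\ge3$, and apply part 2 of Lemma 2 to frame $r-1$. Outside the exceptional event, every user satisfies
$$Q_k(t)\le X_k(r-2)\big(1-Y_k(r-2)\big)+\text{(arrivals to user $k$ in frames $r-2,r-1,r$)}.$$
The first term is at most $j$, and by (15) it equals $j$ with probability at most $1/u_j$. The second term is an independent Poisson variable of mean $3a$. The sum therefore reaches $j+i$ with probability at most $(3a)^i/u_j+(3a)^{i+1}$. A union bound over the users gives (4).

*Delay.* A queued packet was pending at the start of the current frame, or arrived during that frame, or is in a line. Thus $\sum_k\mathbb EQ_k(t)\le K/u_1+Ka+S_0$, which gives (5). ∎

## Appendix C: Proof of Lemma 3

All reports and replies in slots up to $t$ are functions of $U$ and the arrivals before $t$. This determines the start of the cycle. User $k$ receives no further reply until it next reports. Its next report is therefore found by running its reporting rule on $U$, the broadcasts and the replies it already has. This proves part 1.

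Write $y_k(t)$ as a positive function of $(U,V)$ and the arrivals before $t$. Let $\Psi(U,V,\mathbf A)$ be the exponential of the sum in (6). For every constant $y>0$,
$$\mathbb E\,y^{\hat A_k(t)}=1+\nu(y-1)\le e^{\nu(y-1)}.$$
Fix $u$ and $v$, and integrate out the slots from last to first. This gives $\mathbb E\Psi(u,v,\mathbf A)\le1$.

Let $q(v\mid u)$ be the conditional law of $V$ given $U$. Since $U$ and $\mathbf A$ are independent,
$$\mathbb E\big[q(V\mid U)\Psi(U,V,\mathbf A)\big]\le\mathbb E\sum_vq(v\mid U)\Psi(U,v,\mathbf A)\le1 .$$
Jensen's inequality gives $\mathbb E\log\Psi\le-\mathbb E\log q(V\mid U)=H(V\mid U)$. The second version follows in the same way from $\mathbb Ey^{A_k(t)}=e^{(\lambda/K)(y-1)}$. ∎

## Appendix D: Proof of Theorem 2

Let $V$ consist of the broadcasts and the marks up to slot $n$. Subadditivity of entropy and concavity of $h$ give
$$H(V\mid U)\le n\big(R+h(f_0)\big)+o(n).$$
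Let $\ell_k(t)$ be one plus the number of marked slots after $t$ in the cycle of $t$. By Lemma 3, both $\ell_k(t)$ and $N_k(t)$ are $\mathcal F_t$-measurable.

Call $(k,t)$ a *$b$-pair* if $G(t)=1$ and $N_k(t)=b-1$. Call it a *$b$-arrival* if also $\hat A_k(t)=1$. The following counts are expectations per slot, in the limit along the chosen horizons.

1. There are $K\pi_{b-1}$ $b$-pairs. There are $\Lambda\pi_{b-1}$ $b$-arrivals, because $(G(t),N_k(t))$ is independent of $A_k(t)$.
2. The sum of $\ell_k(t)$ over the $b$-arrivals is $Kf_b+\Lambda\pi_{b-1}\le KF_b$. Indeed, the marked slots of a cycle with $N_k\ge b$ are exactly those that follow its $b$-arrival.
3. At most $\Lambda s_b$ cycles contain a $b$-pair. For $b=1$, this holds because all but $K$ of the cycles start with a report. For $b\ge2$, such a cycle must contain an arrival.

Take any finite set of levels $b$ whose terms in (7) are positive. On the $b$-pairs of these levels, set
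$$y_k(t)=c_b\,e^{-\ell_k(t)/\mu_b},\qquad \mu_b=\frac{F_b}{\nu\pi_{b-1}},\qquad c_b=\frac{\pi_{b-1}^2}{s_bF_b}.$$
Set $y_k(t)=1$ elsewhere.

On the marked slots of one cycle, $\ell_k(t)$ takes distinct positive integer values. The sum of $y_k(t)$ over the $b$-pairs of a cycle is therefore at most $c_b\mu_b$. By the three counts, the contribution of level $b$ to the left side of (6), per slot, is at least
$$\Lambda\pi_{b-1}\log c_b-\frac{KF_b}{\mu_b}+\Lambda\pi_{b-1}-\nu c_b\mu_b\Lambda s_b=\Lambda\pi_{b-1}(\log c_b-1).$$
Summing over the levels, and enlarging the finite set, proves (7).

Now let $F_b<1$. If $\pi_{b-1}^2\ge es_b\sqrt{F_b}$, then (7) gives $\pi_{b-1}\le2R'/\log(1/F_b)$. Otherwise,
$$\pi_{b-1}\le\sqrt{es_b}\,F_b^{1/4}\le\frac{7\sqrt{s_b}}{\log(1/F_b)}.$$
Since $F_{b-1}=F_b+\pi_{b-1}$ and $F_b\le1/\log(1/F_b)$, we obtain (8). ∎

## Appendix E: Proof of Lemma 4

Consider an update period $t,\dots,t+T-1$. Call a user *silent* if it does not report in this period. A user learns nothing between the broadcast in slot $t$ and its first report in the period. The set of silent users is therefore a function of $U$ and the arrivals before $t$. So is the number $n'$ of silent users with $Q_k(t)\ge j$.

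Put
$$T_1=\lceil T/\log K\rceil,\qquad \kappa=\Pr\big(\mathrm{Poisson}(\lambda T_1/K)\ge i\big)=K^{-i\beta+o(1)},\qquad \vartheta=\frac{\log K}{\kappa}.$$
Given the past and $U$, at least one of these $n'$ users receives $i$ or more packets in the first $T_1$ slots with probability at least
$$1-e^{-\kappa n'}\ge(1-1/K)\min\{n'/\vartheta,1\}.$$
The inequality follows from concavity.

That user's queue is then at least $j+i=B+1$ in slots $t+T_1,\dots,t+T$. These are at least $T(1-1/\log K)$ slots, and they are disjoint for different periods. Hence the long-run average of $\mathbb E\min\{n'/\vartheta,1\}$ over periods is at most $(1+o(1))\mathcal P(B)$.

Mark all slots of a period if $n'\le\vartheta$, and none otherwise. Then $1-f_0\le(1+o(1))\mathcal P(B)$. Also, the long-run average of $\mathbb E[n'G(t)]$ is at most $2\vartheta\mathcal P(B)$.

Suppose that $N_k(s)\ge j$ in some slot $s$ of a period. Then user $k$ is one of the $n'$ users, or it reports in the period, or it has an arrival in the period. Therefore
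$$f_{\max\{j,0\}}\le\frac{2\vartheta\mathcal P(B)+(S+\lambda)T}{K}\le K^{i\beta-1-\delta+o(1)}+K^{-\beta+o(1)}=K^{-\gamma+o(1)}.$$
Since $f_0\ge1/3$ for large $K$, we must have $j\ge1$. Adding $\nu\le\lambda/K$ gives the bound on $F_j$. ∎

*Proof of Remark 2.* A policy without a broadcast has every update period, so take $T=\lfloor K/\log K\rfloor$. By Markov's inequality, at least $K/2$ users are silent in all but a fraction $o(1)$ of the periods.

For $B\le\log K/(4\log\log K)$, a Poisson variable of mean $\lambda T_1/K\sim\lambda/\log^2K$ exceeds $B$ with probability at least $K^{-3/4-o(1)}$. In each of these periods, with probability tending to one, some silent user therefore overflows in slots $t+T_1,\dots,t+T$. ∎

## Appendix F: Proof of Theorem 3

Part 1 follows from Lemma 4. For the other parts, write $L_b=\log^{(b)}(K^\gamma)$.

*Converse.* Use the marking of Lemma 4, for which $1-f_0\le K^{-\delta+o(1)}$.

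If $j=1$, then $F_1\le K^{-\gamma+o(1)}$ and $\pi_0\to1$. The first term of (7) gives $R\ge(\lambda\gamma-o(1))\log K$.

Let $j\ge2$. Since $S\ge\lambda$, we need only consider those $K$ for which $R\le\lambda L_j$. Then $R'=R/\lambda+o(1)=O(L_j)$. We claim that
$$\log(1/F_b)\ge(1-o(1))L_{j-b+1},\qquad b=j,\dots,1. \tag{17}$$
For $b=j$ this is Lemma 4. If it holds for some $b\ge2$, then (8) gives $F_{b-1}=O(L_j/L_{j-b+1})$. Hence
$$\log(1/F_{b-1})\ge L_{j-b+2}-L_{j+1}-O(1).$$
This proves (17) for $b-1$, because $j-b+2\le j$.

Put $\Gamma=L_{j-1}$. By (17),
$$F_1\le\Gamma^{-1+o(1)},\qquad F_2\le e^{-(1-o(1))\Gamma},\qquad \pi_0=f_0-f_1=1-o(1/L_j).$$
The $\log^+$ factor in the first term of (7) is at most $R'/\pi_0=O(L_j)$. Replacing $\pi_0$ by $1$ in that term therefore costs only $o(1)$. Keeping the first two terms gives
$$\frac R\lambda\ge\log\frac{\lambda}{eSF_1}+\pi_1\log^+\frac{\pi_1^2}{eF_2}-o(1). \tag{18}$$

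If $\pi_1\le\Gamma^{-2}$, then $F_1\le2\Gamma^{-2}$, and the first term of (18) already gives (10).

Otherwise, $F_1=\pi_1+F_2=(1+o(1))\pi_1$. By $x\ge1+\log x$, the second term of (18) is at least
$$(1-o(1))\Gamma\pi_1\ge1+\log(\Gamma\pi_1)-o(1).$$
The two terms sum to at least $\log(\lambda\Gamma/S)-o(1)$, which is (10).

*Achievability.* Run Algorithm 1 with the $j$ of (9) and $u_j=\min\{K^\gamma,1/a\}=K^{\gamma+o(1)}$. By (4),
$$\mathcal P(B)\le K^{1-i\beta-\gamma+o(1)}=K^{-\delta+o(1)}.$$
For $j=1$, (3) gives $R\le(\lambda\gamma+o(1))\log K$.

For $j\ge2$, take
$$u_1=\Gamma,\qquad u_b=L_{j-b}L_{j-b+1}\quad(2\le b<j).$$
The sequence is increasing for large $K$, and $\log u_{b+1}=(1+o(1))L_{j-b}$ for $1\le b<j$.

Since $\sigma=o(\Gamma)$ and $a\Gamma\to0$, the first two terms of (3) total $\log(\Gamma/\sigma)-1+o(1)$. In the sum, the term $b=1$ is at most $1+o(1)$. The terms $2\le b<j$ are $O(1/L_{j-b+1})$, and the term $b=j$ is $O(\log K/u_j)$. Thus $R/\lambda\le\log(\Gamma/\sigma)+o(1)$, which is (11). ∎

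## Appendix G: Proof of Theorem 4

*Converse.* Take a policy with $\mathcal P(B)\le\varepsilon$, and use (9) and the marking of Lemma 4. Put $x_b=1/F_b$. For large $K$ we have $j\ge1$, $x_j\ge\log K$ and $x_0\le3$.

By (8), there is $\rho=C'(R+S+1)\ge2$, with $C'$ depending only on $\lambda$, such that $x_{b-1}\ge(\log x_b)/\rho$ whenever $x_b>1$. If $x_b\ge2\rho$, it follows that
$$2\rho x_{b-1}\ge2\log x_b\ge\log(2\rho x_b),$$
and hence $\log^*(2\rho x_b)\le1+\log^*(2\rho x_{b-1})$.

Descend from $b=j$ to the first index with $x_b<2\rho$. Such an index exists because $x_0\le3$. This gives
$$\log^*K-1\le\log^*(2\rho x_j)\le j+\log^*(4\rho^2)\le j+\log^*(R+S)+O(1).$$
By (9), $B\ge j+(1+\delta)/\beta-2$. Together with $j\ge1$, this proves the lower bound in (12).

*Achievability.* Put $b_0=\lceil8\lambda/R_0\rceil$ and $\eta=\sigma R/R_0\ge1$. Define
$$z_b=1\quad(b\le b_0),\qquad z_{b+1}=e^{\eta z_b}\quad(b\ge b_0),\qquad u_b=\min\{\sigma z_b^2,\,1/a\}.$$
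Now let $j$ be the first index with $u_j=1/a$.

For $n\ge1$ we have $\log^*z_{b_0+n}\ge n+\log^*\eta$. Also,
$$\eta\ge\max\Big\{\frac R{R_0},\frac{S}{S_0+\lambda}\Big\}.$$
Since $z_b\ge K$ implies $u_b=1/a$ for large $K$, we obtain
$$j\le[\log^*K-\log^*(R+S)]^++O(1).$$

In (3), the first two terms vanish because $u_1=\sigma$. The terms with $b<b_0$ vanish as well, and the term $b=j$ is $o(1)$. Since $z_{b+1}\ge2z_b$ for $b\ge b_0$, the remaining terms total at most
$$\sum_{b\ge b_0}\frac{2\eta z_b}{b_0\,\sigma z_b^2}\le\frac{4R}{R_0b_0}\le\frac{R}{2\lambda}.$$
The algorithm thus uses a rate of at most $R/2+o(1)\le R$.

Finally, apply (4) with $i=\lceil(1+\delta)/\beta\rceil$. For large $K$,
$$\mathcal P(j+i-1)\le K^{1-(i+1)\beta+o(1)}\le K^{-\delta-\beta+o(1)}\le\varepsilon .$$
Hence $B^*\le j+(1+\delta)/\beta$, which proves the upper bound. ∎

## Appendix H: Proof of Theorem 5

*Converse.* Mark every slot, and define $\ell_k(t)$ as in Appendix D. By (1), a packet that arrives in slot $t$ is counted in $Q_k(s)$ for $t<s\le t+\ell_k(t)\le n+1$. Hence
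$$\mathbb E\sum_{t\le n}\sum_kA_k(t)\ell_k(t)\le\lambda dn+o(n).$$
Apply the second version of (6), with $V$ equal to the broadcasts and
$$y_k(t)=c\,e^{-\ell_k(t)/d},\qquad c=\frac{K}{Sd}.$$
The sum of $y_k(t)$ over one cycle is at most $cd$, and the mean number of cycles is at most $Sn+o(n)$. Therefore
$$R\ge\lambda\log c-\lambda+\lambda-\frac\lambda K\,cdS=\lambda\log\frac K{eSd}.$$

*Achievability.* Let $d'=d-T_f-S_0/\lambda=(1-o(1))d$. Take
$$u_1=\frac K{\lambda d'},\qquad u_{b+1}=\min\{u_b^2,1/a\},$$
and let $j$ be the first index with $u_j=1/a$. By (5), $\bar d\le d$.

The hypotheses give $au_1\to0$, $\sigma/u_1\to0$ and $u_1\to\infty$, so $j=O(\log\log K)$. The sum in (3) is at most $\sum_{b\le j}2(\log u_b)/u_b=o(1)$. Hence $R/\lambda\le\log(u_1/\sigma)-1+o(1)$, which is the stated bound. ∎

## References

[1] J. Chen and V. K. N. Lau, "Large deviation delay analysis of queue-aware multi-user MIMO systems with two-timescale mobile-driven feedback," arXiv:1211.0779.

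[2] M. Sharif and B. Hassibi, "On the capacity of MIMO broadcast channels with partial side information," *IEEE Trans. Inf. Theory*, 2005.

[3] A. L. Stolyar, "Large deviations of queues sharing a randomly time-varying server," *Queueing Systems*, 2008.

[4] A. Gopalan, C. Caramanis, and S. Shakkottai, "Wireless scheduling with partial channel state information: Large deviations and optimality," arXiv:1405.6307.

[5] K. Jagannathan, E. Modiano, and L. Zheng, "On the role of queue length information in network control," *IEEE Trans. Inf. Theory*, 2011.

[6] K. Jagannathan and E. Modiano, "The impact of queue length information on buffer overflow in parallel queues," *IEEE Trans. Inf. Theory*, 2013.

[7] R. G. Gallager, "Basic limits on protocol information in data communication networks," *IEEE Trans. Inf. Theory*, 1976.

[8] T. P. Coleman, N. Kiyavash, and V. G. Subramanian, "The rate-distortion function of a Poisson process with a queueing distortion measure," in *Proc. Data Compression Conf.*, 2008.

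[9] A. Lapidoth, A. Malär, and L. Wang, "Covering point patterns," arXiv:1102.3080.

[10] J. S. Kang and W. Yu, "Minimum feedback for collision-free scheduling in massive random access," arXiv:2007.15497.

[11] A. E. Kalør, R. Kotaba, and P. Popovski, "Common message acknowledgments: Massive ARQ protocols for wireless access," arXiv:2201.03907.

[12] M. Sağlam and G. Tardos, "On the communication complexity of sparse set disjointness and exists-equal problems," in *Proc. IEEE FOCS*, 2013.

[13] J. L. Kelly, Jr., "A new interpretation of information rate," *Bell Syst. Tech. J.*, 1956.

[14] P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, "The communication complexity of correlation," *IEEE Trans. Inf. Theory*, 2010.

[15] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," arXiv:1701.02827.
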